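# Solving PhaseLift without rank deficiency: one draw of polylogarithmically many random masks for all signals

Claude

*Autonomous unpublished manuscript*

**Abstract** Huang, Gallivan and Zhang solve PhaseLift by writing the semidefinite unknown as $YY^*$ with $Y\in\mathbb C^{n\times p}$. Their main theorem certifies a minimizer $Y$ provided that it is rank deficient. This paper removes that hypothesis for the least squares cost with $l$ random masks, either complex Gaussian or bounded with the standard moment conditions. Fix a rank $r$, and let $C\log n\le l\le n$, $p\ge r$ and $pl\ge C\log^4n$, where $C$ depends on $r$ and the mask distribution. With high probability, simultaneously for all positive semidefinite targets of rank at most $r$, every second-order stationary point recovers the target up to a constant multiple of the noise level. In particular, one draw of $O(\log^4n)$ masks excludes spurious local minimizers for every noiseless signal and every $p\ge1$. The proof rests on an optimality condition that extends the rank-deficient one to factors of full rank.

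**Keywords** Low rank optimization · Phase retrieval · PhaseLift · Coded diffraction patterns · Second-order stationary points

## 1 Introduction

Phase retrieval with masks asks for a signal $x\in\mathbb C^n$, given the Fourier intensities of $l$ masked copies of $x$. These are $m=nl$ numbers $b_i=|a_i^*x|^2$. They are linear in $xx^*$, and PhaseLift [CESV13] fits them by minimizing a convex cost $H$ over the Hermitian positive semidefinite matrices. To avoid working with $n^2$ unknowns, Huang, Gallivan and Zhang [HGZ15] minimize $F_p(Y)=H(YY^*)$ over $\mathbb C^{n\times p}$ with a small width $p$.

Their main result [HGZ15, Theorem 2], which has real predecessors in [BM03, JBAS10], states that a rank-deficient minimizer of $F_p$ gives a stationary point of $H$. It says nothing about minimizers of full rank, and the authors propose to restart if one is found. General results that force rank deficiency, such as [BVB20], need $p$ of order $\sqrt m$.

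Smaller widths are known to work for a signal that is fixed before the measurements are drawn. For independent Gaussian vectors $a_i$, the width $p=1$ suffices when $m\gtrsim n\log n$ [SQW18, CHLW23], and $p\gtrsim\log n$ suffices when $m\gtrsim n$ [McR25]. For masks, the number needed by the convex program was lowered from $O(\log^4n)$ to $O(\log n)$ in [CLS15, GKK17, HL26]. The closest earlier result on $F_p$ is due to Cai, Jin, Wu and Xia [CJWX26]. For a fixed signal, bounded masks, $l\asymp\log n$ and $p\gtrsim\log^5n$, they prove that every second-order stationary point is exact. Their bound for noisy data loses a factor $\log^2n$.

Fixing the signal is essential to the method of [McR25, CJWX26]. For a unit signal it requires $p$ to be at least of the order of $\|m^{-1}\sum_ib_ia_ia_i^*\|$. When $x=a_1/\|a_1\|$, this norm is at least $\|a_1\|^4/m\approx n/l$. Covering all signals in this way therefore requires $pl\gtrsim n$.

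The main result of this paper, Theorem 4, covers all signals under the conditions

$$C\log n\le l\le n,\qquad pl\ge C\log^4n,$$

for the Gaussian or bounded masks of Definition 1. It applies to targets of any fixed rank $r$ and to every such width $p\ge r$, with $C$ depending on $r$ and the mask distribution. Its noise bound has no logarithmic loss. With $O(\log^4n)$ masks, no extra column is needed. With $O(\log n)$ masks, the width $O(\log^3n)$ suffices for all signals, compared with $O(\log^5n)$ for one signal in [CJWX26].

The method also applies to complex Gaussian vectors. Theorem 5 covers all targets of rank at most $r$ when $Cnr\le m\le n^2$ and $p\ge Cr$, with an absolute constant $C$. For one fixed target $X_*$, [McR25, Theorem 4] needs $p\gtrsim(1+n\log n/m)\operatorname{tr}X_*/\lambda_r(X_*)$, and that paper asks whether the dependence on the eigenvalues is necessary. In the complex case it is not. Rank-one measurements are studied further in [McR26]; the comparison made here is with [McR25] only.

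The main idea is that the largest measurements need not be bounded. Their vectors are nearly orthogonal, so one can test the Hessian along directions that leave them unchanged to first order. Several ingredients come from earlier work:

- Averaging over rank-one directions built from a least squares residual is used in [McR25]. Projecting such directions row by row is familiar from synchronization [MMMO17, MB24].
- Deleting the largest measurements by means of bounds on row submatrices appears in [CJWX26], where it serves to prove a lower isometry bound.
- A cost with very large curvature along the diagonal also occurs in distance geometry [Cri26, YZ26], where the exact form of the cost is exploited.

Further sources are credited where they are used.

Section 2 fixes the notation and Section 3 describes the measurements. Section 4 proves the deterministic optimality conditions. Section 5 verifies their hypotheses for random measurements, and Section 6 concludes. Two probabilistic lemmas are proved in the appendices.

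## 2 Notation

Throughout, $n\ge3$. The set of $n\times n$ Hermitian positive semidefinite matrices of rank at most $r$ is $\mathcal D_r$, and $\mathrm{St}(q,p)$ is the set of complex $p\times q$ matrices with orthonormal columns. Matrices carry the inner product $\langle A,A'\rangle=\operatorname{Re}\operatorname{tr}(A^*A')$. The operator, Frobenius and nuclear norms are $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_1$. A Hermitian matrix $M$ has positive and negative parts $M_+,M_-\ge0$, and

$$Q(M)=\|M\|_F^2+(\operatorname{tr}M)^2 .$$

Thus $Q(M)=\mathbb E(a^*Ma)^2$ for a standard complex Gaussian vector $a$.

On $\mathbb R^m$, put $\langle y,z\rangle_m=m^{-1}\sum_iy_iz_i$ and $\|z\|_m^2=\langle z,z\rangle_m$. The rows of a matrix $Z$ with indices in $J$ form $Z_J$. In Section 4, constants in $O(\cdot)$ are absolute. Afterwards, $c$, $C$ and $O(\cdot)$ may depend on the mask distribution, and any further dependence is stated.

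## 3 The PhaseLift Approach with Random Masks

Let $\mathcal F$ be an $n\times n$ matrix with entries of modulus one and $\mathcal F^*\mathcal F=n\,\mathrm{Id}$. The unnormalized discrete Fourier transform in any number of dimensions is an example. Given masks $w_1,\dots,w_l\in\mathbb C^n$, stack the matrices $\mathcal F\operatorname{Diag}(w_\nu)$ into $Z\in\mathbb C^{m\times n}$. The mask entries are independent with a common distribution $\gamma$.

**Definition 1** The distribution $\gamma$ is *admissible* if it is standard complex Gaussian, or if it is bounded and symmetric with $\mathbb Ew^2=0$, $\mathbb E|w|^2=1$ and $\mathbb E|w|^4=2$.

Gaussian masks are used in the experiments of [HGZ15]. The bounded case is the model of [CLS15, CJWX26] and includes the octanary masks.

For any $Z\in\mathbb C^{m\times n}$ with rows $a_i^*$, put $\mathcal A(X)=\operatorname{diag}(ZXZ^*)$. The data are $b=\mathcal A(X_*)+e$, where $X_*\in\mathcal D_r$ and the noise $e\in\mathbb R^m$ is arbitrary. The cost functions are

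$$H(X)=\tfrac12\|\mathcal A(X)-b\|_m^2,\qquad F_p(Y)=H(YY^*).\tag{3.1}$$

Up to scaling, this is the cost minimized in [HGZ15], whose default trace penalty is zero. Phase retrieval is the case $r=1$.

## 4 Theoretical Results

This section is deterministic. Section 4.1 compares a point with the target. Section 4.2 extends [HGZ15, Theorem 2] to factors of full rank for general cost functions. Section 4.3 applies the extension to (3.1).

### 4.1 Stationary Points

**Definition 2** A matrix $Y$ is a *second-order stationary point* of $F_p$ if $\operatorname{grad}F_p(Y)=0$ and $\operatorname{Hess}F_p(Y)\ge0$.

Every local minimizer is such a point. With $X=YY^*$, the first condition reads $\operatorname{grad}H(X)Y=0$. The second states that

$$2\langle\operatorname{grad}H(X),VV^*\rangle+\langle D,\operatorname{Hess}H(X)[D]\rangle\ge0,\qquad D=VY^*+YV^*,\tag{4.1}$$

for all $V\in\mathbb C^{n\times p}$.

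Lemma 1 describes the part of the target that lies outside the range of $X$. Its third statement is a weighted relative of the inequalities used by Zhang [Zha22].

**Lemma 1** *Let $X\in\mathcal D_n$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_n$, and let $P$ be the orthogonal projection onto $\ker X$. Let $X_*\in\mathcal D_r$ with $r\le n$, and put $\Delta=X-X_*$ and $N=PX_*P$.*

1. *$\langle\Delta,N\rangle=-\|N\|_F^2$. If $S$ is Hermitian and $SX=0$, then $\langle S,\Delta\rangle=-\langle S,N\rangle$.*
2. *Both $\operatorname{tr}N$ and $\sum_{j>r}\lambda_j$ are at most $\|\Delta\|_1$, and $\|\Delta\|_1^2\le5r\,Q(\Delta)$.*
3. *Let $\omega_0,\dots,\omega_n>0$, with $\omega_j=\omega_0$ whenever $\lambda_j=0$. In an orthonormal basis in which $X=\operatorname{Diag}(\lambda_1,\dots,\lambda_n)$,*

$$2\omega_0\min_{1\le j\le r}(\omega_j\lambda_j)\operatorname{tr}N\le\sum_{j,j'=1}^n\omega_j\omega_{j'}|\Delta_{jj'}|^2 .\tag{4.2}$$

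*Proof* The first statement and the bound on $\operatorname{tr}N$ follow from $P\Delta P=-N$ and $S=PSP$. Weyl's inequality gives $\lambda_{j+r}\le\lambda_j(\Delta)$, which bounds the sum of eigenvalues. It also shows that $\Delta_-$ has rank at most $r$. Hence

$$\|\Delta\|_1=\operatorname{tr}\Delta+2\operatorname{tr}\Delta_-\le\operatorname{tr}\Delta+2\sqrt r\,\|\Delta\|_F\le\sqrt{5r\,Q(\Delta)} .$$

Congruence of $X$ and $X_*$ by $\operatorname{Diag}(\sqrt{\omega_1},\dots,\sqrt{\omega_n})$ reduces (4.2) to the case of unit weights. We may assume $\lambda_r>0$. Write $X_*=Y_*Y_*^*$ with $Y_*\in\mathbb C^{n\times r}$. By the polar decomposition, $Y_*$ can be chosen so that its first $r$ rows form a Hermitian matrix $A$. Put $M=Y_*^*PY_*$ and $\Lambda=\operatorname{Diag}(\lambda_1,\dots,\lambda_r)$. Keeping only the blocks of $\Delta$ that belong to the first $r$ coordinates and to $\ker X$ gives

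$$\|\Delta\|_F^2\ge\|\Lambda-A^2\|_F^2+2\langle A^2,M\rangle+\|M\|_F^2\ge2\langle\Lambda,M\rangle\ge2\lambda_r\operatorname{tr}N.\qquad\square$$

### 4.2 An Optimality Condition for Factors of Any Rank

Consider a cost function

$$H(X)=H_0(X)+h(\operatorname{diag}(TXT^*)),\tag{4.3}$$

where $T\in\mathbb C^{n\times n}$ is invertible and $H_0,h$ are twice continuously differentiable. Convexity is not assumed.

Let $K\in\mathbb C^{n\times q}$. Choose unit row vectors $z_1,\dots,z_n\in\mathbb C^{1\times q}$ such that row $j$ of $TK$ is a nonnegative multiple of $z_j$. Below, $v$ runs over the $2q$ elements of an orthonormal basis of $\mathbb C^{1\times q}$ over $\mathbb R$. For $u\in\mathbb C^n$, put $\tilde u=Tu$, and define $W_{u,v}$ by requiring row $j$ of $TW_{u,v}$ to be $\operatorname{Re}(\tilde u_jvz_j^*)z_j$. Set

$$V_{u,v}=uv-W_{u,v},\qquad D_{u,v}=V_{u,v}K^*+KV_{u,v}^*,\qquad\Omega_u=\sum_vW_{u,v}W_{u,v}^* .$$

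Theorem 1 bounds the negative part of the whole gradient by an expression in which $h$ does not occur.

**Theorem 1** *Let $H$ have the form (4.3), let $Y$ be a second-order stationary point of $F_p$, and let $X=YY^*$. Let $K=YO$ with $O\in\mathrm{St}(q,p)$. Then, for every $u\in\mathbb C^n$,*

$$-(2q-1)\,u^*\operatorname{grad}H(X)u\le\langle\operatorname{grad}H_0(X),\Omega_u-uu^*\rangle+\frac12\sum_v\langle D_{u,v},\operatorname{Hess}H_0(X)[D_{u,v}]\rangle .$$

*Proof* The number $\operatorname{Re}(\tilde u_jvz_j^*)$ is the real inner product of $v$ and $\overline{\tilde u_j}z_j$. Expansion in the basis $v$ therefore gives $\sum_vW_{u,v}(uv)^*=uu^*$. With $G_{jj'}=z_jz_{j'}^*$, it also gives

$$(T\Omega_uT^*)_{jj'}=\tfrac12\tilde u_j\overline{\tilde u_{j'}}\,|G_{jj'}|^2+\tfrac12\overline{\tilde u_j}\tilde u_{j'}\,G_{jj'}^2 .\tag{4.4}$$

It follows that

$$\sum_vV_{u,v}V_{u,v}^*=(2q-1)uu^*+(\Omega_u-uu^*),\qquad\operatorname{diag}\big(T(\Omega_u-uu^*)T^*\big)=0 .$$

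Row $j$ of $TV_{u,v}$ is orthogonal to $z_j$ over $\mathbb R$, so $\operatorname{diag}(TD_{u,v}T^*)=0$ as well. Now sum (4.1) over the directions $V_{u,v}O^*$. Since both diagonals vanish, $h$ contributes neither to the Hessian terms nor to the pairing with $\Omega_u-uu^*$. $\square$

Theorem 1 contains [HGZ15, Theorem 2]. If $Y$ is rank deficient, take $T=\mathrm{Id}$, $h=0$, $q=1$ and $K=0$, and let $z_j$ be the phase of $u_j$. Then $D_{u,v}=0$ and $\Omega_u=uu^*$, so $\operatorname{grad}H(X)\ge0$.

Lemma 2 estimates the terms of Theorem 1 when $T$ is almost unitary.

**Lemma 2** *Let $\|TT^*-\mathrm{Id}\|\le\epsilon\le1/2$. Let $N=\sum_uuu^*$ be a finite sum with $K^*u=0$ for each $u$, and let $\Omega=\sum_u\Omega_u$, formed with one choice of the $z_j$. Then $|\operatorname{tr}(\Omega-N)|\le4\epsilon\operatorname{tr}N$. If $q\in\{1,2\}$, the following also hold.*

1. *There is $R\ge0$ with $\|R\|_F\le\|N\|_F$, and with $RK=0$ if $q=1$, such that*
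$$\big\|\Omega-N-\big(1-\tfrac1{2q}\big)(R-N)\big\|_1=O(\epsilon)\operatorname{tr}N .$$
2. *$\frac12\sum_{u,v}Q(D_{u,v})\le(q+O(\epsilon))\|K\|_F^2\operatorname{tr}N$.*

*Proof* The trace bound follows from $\operatorname{tr}(T\Omega T^*)=\operatorname{tr}(TNT^*)$. Write $\tilde K=TK$, and note that $\|\tilde K^*\tilde u\|\le\epsilon\|K\|\|u\|$.

Define $R_0$ by $\Omega=\frac1{2q}N+(1-\frac1{2q})R_0$. The numbers $|G_{jj'}|^2-1/q$ form the Gram matrix of the matrices $z_j^*z_j-\mathrm{Id}/q$, whose squared norms are $1-1/q$. By (4.4) and the Schur product theorem, $R_0\ge0$. Moreover, each entry of $TR_0T^*$ is at most the corresponding entry of $TNT^*$ in modulus. Thus $\|R_0\|_F\le(1+O(\epsilon))\|N\|_F$ and $\operatorname{tr}R_0\le3\operatorname{tr}N$.

If $q=1$, then $R_0=\sum_uu'u'^*$ with $(Tu')_j=\overline{\tilde u_j}z_j^2$. Since $\tilde K^*Tu'=\overline{\tilde K^*\tilde u}$, we have $|K^*u'|=O(\epsilon)\|K\|\|u\|$. In this case, first project each $u'$ onto the orthogonal complement of $K$. In both cases, rescaling by a factor $1-O(\epsilon)$ then produces the required $R$.

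For the second statement, write $\tilde V=TV_{u,v}$ and $\tilde W=TW_{u,v}$. The matrix $TD_{u,v}T^*$ has trace zero, so

$$\tfrac12Q(D_{u,v})=\|\tilde V\tilde K^*\|_F^2+\operatorname{Re}\operatorname{tr}\big((\tilde K^*\tilde V)^2\big)+O(\epsilon)\|K\|_F^2\|u\|^2 .$$

The $j$th rows of $\tilde V$ and $\tilde W$ are complementary orthogonal projections of $\tilde u_jv$. The real linear map $v\mapsto v\tilde K^*$ has squared Hilbert–Schmidt norm $2\|\tilde K\|_F^2$. Therefore

$$\sum_v\big(\|\tilde V\tilde K^*\|_F^2+\|\tilde W\tilde K^*\|_F^2\big)=2\|\tilde K\|_F^2\|\tilde u\|^2 .$$

For $q=2$, the claim follows from $\tilde K^*\tilde V=\tilde K^*\tilde uv-\tilde K^*\tilde W$ and $|\operatorname{tr}((\tilde K^*\tilde W)^2)|\le\|\tilde W\tilde K^*\|_F^2$. For $q=1$, the number $\tilde K^*\tilde V$ is purely imaginary, so its square is nonpositive. The claim then follows from $\sum_v\|\tilde W\tilde K^*\|_F^2=\|\tilde K\|_F^2\|\tilde u\|^2$. $\square$

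### 4.3 Optimality Conditions for PhaseLift

We return to (3.1). Fix an integer $k\ge1$ with $4k\le m$, and numbers $0<\epsilon\le1/2$ and $B\ge1$. A set $I$ *trims* $z\in\mathbb R^m$ if $|I|\le4k$ and $I$ contains the indices of $k$ entries of $z$ of largest modulus. Put

$$\mathcal S_I(z)=\frac1m\sum_{i\notin I}z_ia_ia_i^* .$$

The following conditions involve $Z$ only, and not the target.

**(C1)** $\|n^{-1}Z_IZ_I^*-\mathrm{Id}\|\le\epsilon$ whenever $|I|\le4k$.

**(C2)** If $I$ trims $z$, then $\|\mathcal S_I(z)\|\le B\|z\|_m$. If in addition $z=\mathcal A(M)$ with $M\ge0$, then $\|\mathcal S_I(z)\|\le B\operatorname{tr}M$.

**(C3)** $\|\mathcal A(M)\|_m^2\ge Q(M)-\epsilon\|M\|_1^2$ for every Hermitian $M$.

**(C4)** If $M\ge0$ and $I$ trims $\mathcal A(M)$, then $\|\mathcal S_I(\mathcal A(M))-M-(\operatorname{tr}M)\mathrm{Id}\|\le\epsilon\operatorname{tr}M$.

**(C5)** If $K,V\in\mathbb C^{n\times q}$ with $q\le2$, $D=VK^*+KV^*$, and $I$ trims $\mathcal A(KK^*)$, then

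$$\frac1m\sum_{i\notin I}\mathcal A(D)_i^2\le Q(D)+\epsilon\|K\|_F^2\|V\|_F^2 .$$

The next two proofs share a setup. Let $Y$ be a second-order stationary point, let $X=YY^*$, and use the notation of Lemma 1. After multiplication by a unitary matrix on the right, the columns of $Y$ are orthogonal with squared norms $\lambda_1,\dots,\lambda_p$, where $\lambda_j=0$ for $j>n$. The matrix $K$ will consist of $q$ of these columns.

Given $I$ with $|I|\le4k$, form $T$ from the rows $a_i^*/\sqrt n$, $i\in I$, and an orthonormal basis of their orthogonal complement. By (C1), $\|TT^*-\mathrm{Id}\|\le\epsilon$. The cost (3.1) has the form (4.3), with $H_0$ collecting the terms $i\notin I$. Sum Theorem 1 over a spectral decomposition $N=\sum_uuu^*$, and apply Lemma 1 with $S=\operatorname{grad}H(X)$. This gives

$$(2q-1)\langle\mathcal A(\Delta)-e,\mathcal A(\Delta)\rangle_m\le\langle\mathcal S_I(\mathcal A(\Delta)-e),\Omega-N\rangle+\frac1{2m}\sum_{u,v}\sum_{i\notin I}\mathcal A(D_{u,v})_i^2 .\tag{4.5}$$

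Theorem 2 uses many columns and needs only coarse information about $Z$.

**Theorem 2** *Assume (C1) and (C2). Let $X_*\in\mathcal D_r$ and $\Gamma\ge1$ satisfy $\|X-X_*\|_1\le\Gamma\|\mathcal A(X-X_*)\|_m$ for all $X\in\mathcal D_n$. If $p\ge r+23B\Gamma^2$, then every second-order stationary point of $F_p$ satisfies $\|\mathcal A(YY^*-X_*)\|_m\le2\|e\|_m$.*

*Proof* Let $K$ consist of the last $q=p-r$ columns, so that $\|K\|_F^2\le\|\Delta\|_1$. Let $I$ trim both $\mathcal A(\Delta)-e$ and $\mathcal A(KK^*)$. The definition of $V_{u,v}$ gives

$$\sum_{u,v}\mathcal A(D_{u,v})_i^2\le8\,\mathcal A(KK^*)_i\,a_i^*(N+\Omega)a_i .$$

By Lemmas 1 and 2, $\operatorname{tr}(N+\Omega)\le4\|\Delta\|_1$. Suppose that $d=\|\mathcal A(\Delta)\|_m>2\|e\|_m$. Then (4.5) and (C2) imply

$$(2q-1)\frac{d^2}2\le6Bd\|\Delta\|_1+16B\|\Delta\|_1^2\le22B\Gamma^2d^2 .$$

This contradicts $q\ge23B\Gamma^2$. $\square$

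Theorem 3 uses at most two columns and reaches the smallest possible width.

**Theorem 3** *There is an absolute constant $c_0\in(0,1/10]$ with the following property. Let $r\le n$, and assume (C1)–(C5) with $\epsilon\le c_0/r$. For all $X_*\in\mathcal D_r$, $e\in\mathbb R^m$ and $p\ge r$, every second-order stationary point of $F_p$ satisfies*

$$\|YY^*-X_*\|_F=O(B\sqrt r)\,\|e\|_m .$$

*Proof* The choice of $K$ depends on the spectrum of $X$.

- If $p>r$, take columns $r$ and $r+1$.
- If $p=r\ge2$ and $\lambda_{r-1}\le\frac87\lambda_r$, take columns $r-1$ and $r$.
- Otherwise take column $r$ alone. In this case $\lambda_j\ge\frac87\lambda_r$ for all $j<r$.

In each case $\|K\|_F^2\le\frac{15}7\lambda_r$, so $\|K\|_F^2\operatorname{tr}N=O(\|\Delta\|_F^2)$ by (4.2).

Let $I$ trim the four vectors $\mathcal A(\Delta_+)$, $\mathcal A(\Delta_-)$, $\mathcal A(KK^*)$ and $e$. Conditions (C2) and (C4) give

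$$\|\mathcal S_I(\mathcal A(\Delta)-e)-\Delta-(\operatorname{tr}\Delta)\mathrm{Id}\|\le\epsilon\|\Delta\|_1+B\|e\|_m .$$

Insert this bound, (C5) and Lemma 2 into (4.5). Use $\sum_{u,v}\|V_{u,v}\|_F^2=O(\operatorname{tr}N)$ and Lemma 1 for the error terms. The result is

$$\langle\mathcal A(\Delta)-e,\mathcal A(\Delta)\rangle_m\le\Psi+O\Big(\epsilon r\,Q(\Delta)+B\|e\|_m\sqrt{r\,Q(\Delta)}\Big),\tag{4.6}$$

where

$$\Psi=\frac1{2q}\langle\Delta,R-N\rangle+\frac q{2q-1}\|K\|_F^2\operatorname{tr}N .$$

We claim that $\Psi\le0.99\|\Delta\|_F^2$. Put $\alpha=\|N\|_F$ and $\beta=(\|\Delta\|_F^2-\alpha^2)^{1/2}$. The identity $\langle\Delta,N\rangle=-\alpha^2$ forces $\|\Delta_-\|_F\ge\alpha$. Hence $\|\Delta_+\|_F\le\beta$ and $\langle\Delta,R-N\rangle\le\alpha\beta+\alpha^2$.

*The case $q=2$.* Apply (4.2) with weight $5/6$ on $\ker X$ and weight $1$ elsewhere. It gives $\lambda_r\operatorname{tr}N\le\frac5{12}\alpha^2+\frac35\beta^2$. Therefore

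$$\Psi\le\tfrac14(\alpha^2+\alpha\beta)+\tfrac{10}7\lambda_r\operatorname{tr}N\le\big(\tfrac38+\tfrac{25}{42}\big)\alpha^2+\big(\tfrac18+\tfrac67\big)\beta^2\le0.99\|\Delta\|_F^2 .$$

*The case $q=1$.* If $K=0$, then $\Psi\le\frac12(\alpha^2+\alpha\beta)\le\frac34\|\Delta\|_F^2$. Otherwise $K$ spans the $r$th vector of the eigenbasis of $X$. Obtain $\Delta'$ from $\Delta$ by setting row and column $r$ to zero in that basis, and put $\beta_1=(\|\Delta'\|_F^2-\alpha^2)^{1/2}$. Since $RK=NK=0$, the argument above applies to $\Delta'$ and gives $\langle\Delta,R-N\rangle\le\alpha\beta_1+\alpha^2$.

Apply (4.2) with $\omega_0=3/4$, $\omega_r=8/7$ and $\omega_j=1$ for $1\le j<r$. It gives

$$\lambda_r\operatorname{tr}N\le\tfrac{21}{64}\alpha^2+\tfrac7{12}\beta_1^2+\tfrac{16}{21}(\beta^2-\beta_1^2).$$

Since $\frac12\alpha\beta_1\le0.16\alpha^2+0.4\beta_1^2$, it follows that

$$\Psi\le\big(0.66+\tfrac{21}{64}\big)\alpha^2+\big(0.4+\tfrac7{12}\big)\beta_1^2+\tfrac{16}{21}(\beta^2-\beta_1^2)\le0.99\|\Delta\|_F^2 .$$

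This proves the claim.

The left side of (4.6) is at least $0.995\|\mathcal A(\Delta)\|_m^2-50\|e\|_m^2$. By (C3) and Lemma 1, $\|\mathcal A(\Delta)\|_m^2\ge(1-5r\epsilon)Q(\Delta)$. For sufficiently small $c_0$, we obtain

$$Q(\Delta)=O\Big(B\|e\|_m\sqrt{r\,Q(\Delta)}+\|e\|_m^2\Big),$$

which implies the theorem. $\square$

## 5 Random Measurements

### 5.1 Trimmed Sums

Condition (C2) follows from bounds on row submatrices. Define

$$\psi_j=\max_{|J|=j}\frac{\|Z_J\|^2}j\quad(j\ge k),\qquad\psi_j=\psi_k\quad(j<k),\qquad B_t=\frac1m\sum_{j\le t}\psi_j^2 .$$

Averaging over subsets of size $k$ shows that $\psi_j\le\psi_k$.

**Lemma 3** *Let $I$ trim $z$, let $k\le t\le m$, and let $|J|\le t$. For every unit vector $y$, the sum*

$$\frac1m\sum_{i\in J\setminus I}|z_i|\,|a_i^*y|^2$$

*is at most $\sqrt{B_t}\,\|z\|_m$. If $z=\mathcal A(M)$ with $M\ge0$, it is also at most $B_t\operatorname{tr}M$. In particular, (C2) holds with $B=\max(1,B_m)$.*

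*Proof* Let $\zeta_j$ be the $\max(j,k)$th largest of the numbers $|z_i|$. The $j$th largest outside $I$ is at most $\zeta_j$, and $\sum_{j\le m}\zeta_j^2\le m\|z\|_m^2$. The $k$ largest numbers $|a_i^*y|^2$ have sum at most $k\psi_k$, and the $j$th largest is at most $\psi_j$ for $j>k$. By rearrangement, the sum in the lemma is at most $m^{-1}\sum_{j\le t}\zeta_j\psi_j$.

The Cauchy–Schwarz inequality gives the first bound. For the second, the inequality $\sum_{i\in J'}\mathcal A(M)_i\le\|Z_{J'}\|^2\operatorname{tr}M$ holds for all $J'$, so $\zeta_j\le\psi_j\operatorname{tr}M$. $\square$

### 5.2 Random Masks

In this subsection $Z$ is built from $l\le n$ masks with an admissible distribution. Lemma 4 states that all small sets of rows are nearly orthogonal. It is proved in Appendix A.

**Lemma 4** *For $0<\epsilon\le1/2$ there is $c(\gamma,\epsilon)>0$ such that, if $1\le k\le c(\gamma,\epsilon)\,n/\log^3n$, then (C1) holds with probability at least $1-n^{-11}$.*

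Put $\eta=(\log n)/l$ and $\tau=\eta^{-1/28}$. Let $\pi$ be the nearest point projection of $\mathbb C$ onto the centered disk of radius $\tau$. Lemma 5 states that truncated fourth moments are uniformly close to their Gaussian values. It is proved in Appendix B.

**Lemma 5** *Let $n\ge C$ and $\eta\le1$. With probability at least $1-n^{-11}$, every index set $J$ satisfies*

$$m^{-1}\|Z_J\|^2\le C\big(\eta+(|J|/m)^{3/4}\big),\tag{5.1}$$

*and all $u_1,\dots,u_4$ of norm at most one satisfy*

$$\Big|\frac1m\sum_i\overline{\pi(a_i^*u_1)\pi(a_i^*u_2)}\,\pi(a_i^*u_3)\pi(a_i^*u_4)-(u_1^*u_3)(u_2^*u_4)-(u_1^*u_4)(u_2^*u_3)\Big|\le C\tau^{-4}.\tag{5.2}$$

Together these lemmas give all the conditions of Section 4.3.

**Lemma 6** *For $0<\epsilon\le1/2$ there is $C_1=C_1(\gamma,\epsilon)$ with the following property. If $C_1\log n\le l\le n$, then for a suitable $k$, with probability at least $1-n^{-10}$, conditions (C1)–(C3) hold with*

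$$B=C_1\big(1+l^{-1}\log^4n\big).$$

*If also $l\ge C_1\log^4n$, then (C4) and (C5) hold on the same event.*

*Proof* A large $C_1$ forces $n$ to be large. Take the largest $k$ allowed by Lemma 4, and work on the events of Lemmas 4 and 5. By (C1) and (5.1),

$$\psi_j\le\min(2n/k,\;C\eta m/j)+C(m/j)^{1/4}.$$

Comparison with an integral gives

$$B_t\le C\big(\eta n/k+\sqrt{t/m}\big).\tag{5.3}$$

Since $\eta n/k\le C(\gamma,\epsilon)\,l^{-1}\log^4n$, Lemma 3 proves (C2).

For $\|u\|\le1$, let $J_u=\{i:|a_i^*u|>\tau\}$. Combining $\tau^2|J_u|\le\|Z_{J_u}\|^2$ with (5.1) gives $|J_u|=O(\tau^{-8}m)$. A trimming set has at most $4k\le n\le\eta m$ elements, so it obeys the same bound. For any set $J$ of size $O(\tau^{-8}m)$, (5.1) gives

$$\tau^2m^{-1}\|Z_J\|^2=O(\tau^{-4}).\tag{5.4}$$

Put $\delta=\eta n/k+\tau^{-4}$. If $M\ge0$, $I$ trims $\mathcal A(M)$ and $\|y\|\le1$, then Lemma 3 and (5.3) give, for such $J$,

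$$\frac1m\sum_{i\in J\setminus I}\mathcal A(M)_i\,|a_i^*y|^2=O(\delta)\operatorname{tr}M .\tag{5.5}$$

*Condition (C3).* Let $\phi(y)_i=|\pi(a_i^*y)|^2$. For unit vectors $u$ and $y$, (5.2) gives $\langle\phi(u),\phi(y)\rangle_m=1+|u^*y|^2+O(\tau^{-4})$. By (5.4) with $J=J_u$, the vector $\phi(u)$ may be replaced by $\mathcal A(uu^*)$. By linearity, every Hermitian $M$ satisfies

$$\langle\mathcal A(M),\phi(y)\rangle_m=\operatorname{tr}M+y^*My+O(\tau^{-4})\|M\|_1 .\tag{5.6}$$

Take a spectral decomposition $M=\sum_j\mu_jy_jy_j^*$ and put $z=\sum_j\mu_j\phi(y_j)$. Both $\|z\|_m^2$ and $\langle\mathcal A(M),z\rangle_m$ equal $Q(M)+O(\tau^{-4})\|M\|_1^2$. The inequality $\|\mathcal A(M)\|_m^2\ge2\langle\mathcal A(M),z\rangle_m-\|z\|_m^2$ proves (C3) for large $C_1$.

*Condition (C4).* Compare $y^*\mathcal S_I(\mathcal A(M))y$ with the left side of (5.6). The terms differ only on $I$ and on $J_y\setminus I$. By (5.4) and (5.5), respectively, the difference is $O(\delta)\operatorname{tr}M$.

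*Condition (C5).* Normalize $\|K\|_F=\|V\|_F=1$, and let $J$ be the union of the sets $J_u$ over the columns $K_s$ and $V_s$. Outside $J$, the number $\mathcal A(D)_i^2$ equals

$$\Big(2\operatorname{Re}\sum_{s\le q}\pi(a_i^*V_s)\overline{\pi(a_i^*K_s)}\Big)^2 .$$

These squares are nonnegative, and by (5.2) their average over all $i$ is $Q(D)+O(\tau^{-4})$. On $J\setminus I$, use $\mathcal A(D)_i^2\le4\mathcal A(KK^*)_i\,\mathcal A(VV^*)_i$. By (5.5), these indices contribute $O(\delta)$.

Finally, the errors $O(\delta)$ are at most $\epsilon$ when $l\ge C_1\log^4n$ and $C_1$ is large. $\square$

The main result now follows.

**Theorem 4** *Let $\gamma$ be admissible and $r\ge1$. There is $C=C(\gamma,r)$ such that, if $C\log n\le l\le n$, the following holds with probability at least $1-n^{-10}$ over the masks. For every $X_*\in\mathcal D_r$, every $e\in\mathbb R^m$ and every*

$$p\ge\max\Big(r,\ \frac{C\log^4n}{l}\Big),$$

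*each second-order stationary point $Y$ of the cost $F_p$ in (3.1) satisfies*

$$\|YY^*-X_*\|_F\le C\,\frac{\|e\|_2}{\sqrt m}.$$

*In particular, if $e=0$, then $Y$ is a global minimizer and $YY^*=X_*$.*

*Proof* Apply Lemma 6 with $\epsilon=c_0/r$. If $l\ge C_1\log^4n$, then (C1)–(C5) hold with $B\le C_1+1$, and Theorem 3 applies.

Otherwise,

$$B\le C_1(C_1+1)\,l^{-1}\log^4n\le C_1(C_1+1)\,p/C .$$

By (C3) and Lemma 1, $Q(X-X_*)\le2\|\mathcal A(X-X_*)\|_m^2$ for every $X\in\mathcal D_n$. Thus Theorem 2 may be used with $\Gamma^2=10r$. Its condition on $p$ holds when $C\ge231rC_1(C_1+1)$, and it gives $\|YY^*-X_*\|_F\le2\sqrt2\,\|e\|_m$. $\square$

The target and the noise may be chosen after the masks are known. For exact data and $p>r$ in this range, the rank deficiency assumed in [HGZ15, Theorem 2] is thus a conclusion. The width $p=r$, at which a factor of a rank $r$ target cannot be rank deficient, is covered as well.

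Two of the requirements cannot be relaxed in general. A target of rank $r$ needs $p\ge r$. The order $\log n$ is needed for octanary masks, whose entries have two possible moduli: if $2^l<n$, two standard basis vectors give identical data.

### 5.3 Gaussian Vectors

For independent rows, Theorem 2 gives the optimal order in $r$ for both $m$ and $p$.

**Theorem 5** *There are absolute constants $C,c>0$ with the following property. Let $a_1,\dots,a_m$ be independent standard complex Gaussian vectors, with $Cnr\le m\le n^2$. With probability at least $1-3e^{-cn}$, for all $X_*\in\mathcal D_r$, $e\in\mathbb R^m$ and $p\ge Cr$, each second-order stationary point of $F_p$ satisfies $\|YY^*-X_*\|_F\le C\|e\|_m$.*

*Proof* By [KKRT16, Theorem 4], if $m\ge Cnr$, then with probability at least $1-e^{-cm}$ all $X\in\mathcal D_n$ and $X_*\in\mathcal D_r$ satisfy

$$\|X-X_*\|_F+r^{-1/2}\|X-X_*\|_1=O(1)\,\|\mathcal A(X-X_*)\|_m .$$

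For a fixed $J$ of size $j$, all singular values of $Z_J$ lie within $O(\sqrt j+t)$ of $\sqrt n$, except with probability $2e^{-t^2}$ [Ver12]. Take $t^2=2j\log(3m/j)+cn$ with a small $c$, and a union bound over all $J$.

This gives (C1) with $\epsilon=1/2$ and $k=\lfloor c'n/\log(3m/n)\rfloor$, for a small absolute constant $c'$. Here $k\ge1$, because $m\le n^2$ and $n\ge C$. It also gives $\psi_j=O(n/j+\log(3m/j))$ for $j\ge k$. Hence $B_m=O(1+n^2/(mk))=O(1)$. Lemma 3 and Theorem 2 with $\Gamma=O(\sqrt r)$ complete the proof. $\square$

## 6 Conclusion

The optimality condition of [HGZ15] extends to factors of full rank, in a form that is unaffected by any smooth function of the diagonal in a chosen basis. For PhaseLift, this neutralizes the largest measurements, which had restricted the arguments of [McR25, CJWX26] to a fixed signal. For admissible masks and a fixed rank $r$, one draw of $O(\log^4n)$ masks excludes spurious second-order stationary points for all noiseless targets and all $p\ge r$. With $O(\log n)$ masks, the same holds for $p\gtrsim\log^3n$.

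It is not shown here that $O(\log n)$ masks suffice for all signals at constant width. The dependence on $r$ in Theorem 4 has not been optimized. For noisy data, the results bound the distance to the target and do not assert global optimality.

## A Proof of Lemma 4

The proof uses Maurey's sampling argument at several scales, in the manner of [Bou14, HR16]. Let $\delta\le1/3$ be a small multiple of $\epsilon$, and put $\kappa=8k/n$. By decreasing $c(\gamma,\epsilon)$, we may assume that $\kappa\le1$ and that $n$ is large in terms of $\delta$. Except with probability $n^{-12}$,

$$\max_{\nu,j}|w_\nu(j)|^2\le C\log n .\tag{A.1}$$

Write $w(j)=(w_\nu(j))_\nu\in\mathbb C^l$. For $z\in\mathbb C^m$, define $\varphi_j(z)=(n^{-1/2}\sum_f\mathcal F_{fj}z_{\nu f})_\nu\in\mathbb C^l$. Then

$$n^{-1}\|Z^Tz\|^2=\sum_j|w(j)^T\varphi_j(z)|^2,\qquad\sum_j\|\varphi_j(z)\|^2=\|z\|^2 .$$

It suffices to show that the first sum is $1+O(\delta)$ for every unit vector $z$ with at most $4k$ nonzero entries. Fix such a $z$ and masks satisfying (A.1), and write $\varphi_j=\varphi_j(z)$.

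*Approximation.* The vector $z$ is the mean of a random vector that has at most one nonzero entry, taken from $\sqrt{8k}\,\{\pm1,\pm\sqrt{-1}\}$. Each of its $4m+1$ possible values satisfies $\|\varphi_j(\cdot)\|\le\sqrt\kappa$. For $0\le t\le\lceil2\log_2n\rceil$, put

$$\rho_t=2^{-t}\sqrt\kappa,\qquad N_t=4^t\lceil C\delta^{-2}\log n\rceil .$$

Let $z^t$ be the average of $N_t$ independent samples, and put $\varphi_j^t=\varphi_j(z^t)$. Then $\mathbb E\|\varphi_j^t-\varphi_j\|^2\le\rho_t^2/N_0$. The bounded differences inequality and a union bound show that, with probability at least $3/4$,

$$\|\varphi_j^t-\varphi_j\|\le\delta\rho_t\quad\text{for all }j,t.\tag{A.2}$$

By (A.1), $\mathbb E|w(j)^T(\varphi_j^t-\varphi_j)|^2\le\delta^2\rho_t^2$. Summing a geometric series and using Markov's inequality gives, with probability at least $1/2$,

$$\sum_{(j,t):\ \rho_t\le2\|\varphi_j\|}|w(j)^T(\varphi_j^t-\varphi_j)|^2\le12\delta^2 .\tag{A.3}$$

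Fix samples for which both statements hold.

Let $J_t$ consist of those $j$ for which $t$ is the first index with $\|\varphi_j^t\|>\rho_t$. The set $J_0$ is empty. For $j\in J_t$, (A.2) gives $\|\varphi_j^t\|\le3\rho_t$ and $\rho_t\le2\|\varphi_j\|$. An index in no $J_t$ has $\|\varphi_j\|\le2n^{-2}$. Put $\hat\varphi_j=\varphi_j^t$ for $j\in J_t$, and $\hat\varphi_j=0$ for the remaining indices. By (A.1)–(A.3),

$$\sum_j\|\hat\varphi_j-\varphi_j\|^2+\sum_j|w(j)^T(\hat\varphi_j-\varphi_j)|^2=O(\delta^2).\tag{A.4}$$

*Concentration.* The pair $(J_t,z^t)$ is determined by $z^0,\dots,z^t$. It therefore belongs to a family of at most $(4m+1)^{2N_t}$ pairs that does not depend on $z$ or on the masks. For a fixed pair, the variables $|w(j)^T\varphi_j^t|^2-\|\varphi_j^t\|^2$ are independent and centered, with subexponential norms $O(\|\varphi_j^t\|^2)$.

Apply Bernstein's inequality and a union bound. Except with probability $n^{-12}$ over the masks, all $t$ and all pairs with $\|\varphi_j^t\|\le3\rho_t$ on $J_t$ satisfy

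$$\Big|\sum_{j\in J_t}\big(|w(j)^T\varphi_j^t|^2-\|\varphi_j^t\|^2\big)\Big|\le\delta\sum_{j\in J_t}\|\varphi_j^t\|^2+C\delta^{-1}\rho_t^2N_t\log n .$$

The last terms sum over $t$ to $O(\delta^{-3}\kappa\log^3n)$, which is at most $\delta$ for small $c(\gamma,\epsilon)$. Together with (A.4), this gives $n^{-1}\|Z^Tz\|^2=1+O(\delta)$. $\square$

## B Proof of Lemma 5

Uniform Gaussian approximation for Hadamard transforms with polylogarithmically many Gaussian diagonals was proved in [CN22]. The argument below uses the sequential coupling method of [Mar86, Tal96], with the coordinates ordered according to the test vectors.

Let $\mathcal U$ be the finite set of $n\times4$ matrices whose columns have norm at most one and whose entries lie in $n^{-10}\mathbb Z[\sqrt{-1}]$. On the event (A.1), $\|Z\|\le n^2$. Rounding test vectors toward zero to this grid changes the left sides of (5.1) and (5.2) by $O(n^{-5})$, which is negligible since $\eta\ge1/n$. It therefore suffices to treat the columns of matrices in $\mathcal U$.

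**Lemma 7** *Let $\mathcal B$ be an event of probability at least $n^{-20}$ determined by the masks, and let $U\in\mathcal U$ be a measurable function of the masks. Draw the masks conditionally on $\mathcal B$, and draw an independent uniform row index $i$. Put $g=a_i^*U$ and $\Sigma=U^*U$. On an extension of the probability space there are $g',g''\in\mathbb C^{1\times4}$ such that*

$$\mathbb E\|g-g'\|^2\le C\sqrt\eta,\qquad\mathbb E\|g-g''\|^2\le C\eta,\qquad\mathbb E\|g'\|^8+\mathbb E\|g''\|^8\le C,$$

$$\mathbb E\,\overline{g_1'g_2'}\,g_3'g_4'=\mathbb E(\Sigma_{13}\Sigma_{24}+\Sigma_{14}\Sigma_{23}).$$

*Proof* Write $i=(\nu,f)$, where $\nu$ is the mask and $f$ the frequency. List the rows of $U$ by decreasing norm, breaking ties by index. Let $j_t$ be the index and $y_t$ the value of the $t$th row, and put $\omega_t=\|y_t\|^2$. Then $\sum_t\omega_t\le4$ and

$$g=\sum_t\mathcal F_{fj_t}\xi_ty_t,\qquad\xi_t=w_\nu(j_t).$$

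Put $M_0=\Sigma$ and $M_t=(j_t,y_t)$. Each of these takes at most $n^C$ values. Let $d_t$ be the relative entropy, with respect to $\gamma$, of the conditional distribution of $\xi_t$ given $\nu,M_0,\dots,M_t,\xi_1,\dots,\xi_{t-1}$.

*Entropy.* We first prove that

$$\mathbb E\sum_t\omega_td_t\le C\eta .\tag{B.1}$$

Fix $s\in(0,4)$. Let $\sigma_s$ be the number of $t$ with $\omega_t>s$, and let $M=(M_0,\dots,M_{\sigma_s})$. The Shannon entropy of $M$ is at most $C(1+\mathbb E\sigma_s)\log n$.

Conditioning a probability measure on an event of probability $\theta$ produces relative entropy $\log(1/\theta)$. Hence the distribution of all masks given $\mathcal B$ and $M$ has mean relative entropy at most $C(1+\mathbb E\sigma_s)\log n$ with respect to $\gamma^{\otimes nl}$. Relative entropy with respect to a product measure is superadditive. So the distribution of $w_\nu$ given $(\nu,M)$ has mean relative entropy at most $C(1+\mathbb E\sigma_s)\eta$.

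Given $M$, the positions $j_1,\dots,j_{\sigma_s}$ are fixed and distinct. Restriction to these positions and the chain rule give

$$\mathbb E\sum_{t\le\sigma_s}\operatorname{KL}\big(\operatorname{law}(\xi_t\mid\nu,M,\xi_1,\dots,\xi_{t-1})\,\big\|\,\gamma\big)\le C(1+\mathbb E\sigma_s)\eta .$$

The event $\{t\le\sigma_s\}=\{\omega_t>s\}$ is determined both by $M_t$ and by $M$. On this event, $M$ determines $M_0,\dots,M_t$. Convexity of relative entropy therefore yields

$$\mathbb E\sum_t\mathbf 1_{\{\omega_t>s\}}d_t\le C(1+\mathbb E\sigma_s)\eta .$$

Integration over $s$ proves (B.1), because $\int_0^4\sigma_s\,ds=\sum_t\omega_t\le4$.

*Coupling.* For each $t$, couple $\xi_t$ to a variable $\xi_t'$ of distribution $\gamma$, conditionally on the variables that define $d_t$. Use fresh independent randomness at each step, and do not use $f$.

- If $\gamma$ is Gaussian, Talagrand's inequality $W_2^2(\mu,\gamma)\le C\operatorname{KL}(\mu\|\gamma)$ [Tal96] gives a coupling whose conditional mean square error is at most $Cd_t$. Put $\xi_t''=\xi_t'$.
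- If $\gamma$ is bounded, Pinsker's inequality gives a coupling whose conditional mean square error is at most $C\sqrt{d_t}$. It also bounds the modulus of the conditional mean of $\xi_t$ by $C\sqrt{d_t}$. Let $\xi_t''$ be $\xi_t$ minus that mean.

Define $g'$ and $g''$ by substituting $\xi_t'$ and $\xi_t''$ for $\xi_t$ in the formula for $g$. The columns of $\mathcal F$ are orthogonal, so averaging over $f$ gives

$$\mathbb E\|g-g'\|^2=\mathbb E\sum_t\omega_t|\xi_t-\xi_t'|^2,$$

and likewise for $g''$. The two error bounds follow from (B.1) and the Cauchy–Schwarz inequality.

*Moments.* Let $\mathcal G_t$ be generated by $i$, $M_0,\dots,M_t$, $\xi_1,\dots,\xi_{t-1}$ and the auxiliary randomness used before step $t$. Given $\mathcal G_t$, the variable $\xi_t'$ has distribution $\gamma$, and $\xi_t''$ is centered and uniformly subgaussian. Both are $\mathcal G_{t+1}$-measurable, and their coefficients are $\mathcal G_t$-measurable. Since $\sum_t\omega_t\le4$, the usual exponential supermartingale shows that $g'$ and $g''$ are uniformly subgaussian. This bounds their eighth moments.

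Fix $x\in\mathbb C^4$ and put

$$L_t=\sum_{t'\le t}\mathcal F_{fj_{t'}}\xi_{t'}'\,y_{t'}x,\qquad A_t=\sum_{t'\le t}|y_{t'}x|^2 .$$

The symmetry and moment conditions of Definition 1, which also hold in the Gaussian case, show that

$$|L_t|^2-A_t\qquad\text{and}\qquad|L_t|^4-4A_t|L_t|^2+2A_t^2$$

are martingales for $(\mathcal G_{t+1})_{t\ge0}$ that start at zero. The terminal value $A_n=x^*\Sigma x$ is $\mathcal G_1$-measurable. Conditioning on $\mathcal G_1$ therefore gives $\mathbb E|g'x|^4=2\,\mathbb E(x^*\Sigma x)^2$. Comparing the coefficients of $\bar x_1\bar x_2x_3x_4$ proves the last identity. $\square$

*Proof of (5.1).* Fix $j$. Let $\mathcal B$ be the event that some $J$ of size $j$ and the first column $u$ of some $U\in\mathcal U$ satisfy

$$m^{-1}\|Z_Ju\|^2>C'\big(\eta+(j/m)^{3/4}\big).$$

Suppose that $\mathbb P(\mathcal B)\ge n^{-20}$. Select the first such pair $(J,U)$ in a fixed ordering, and apply Lemma 7. Since $\mathbb P(i\in J)=j/m$, Hölder's inequality gives

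$$\mathbb E\,m^{-1}\|Z_Ju\|^2=\mathbb E|g_1|^2\mathbf 1_{\{i\in J\}}\le2\,\mathbb E\|g-g''\|^2+2\big(\mathbb E\|g''\|^8\big)^{1/4}(j/m)^{3/4}.$$

For large $C'$ this contradicts the definition of $\mathcal B$. Hence $\mathbb P(\mathcal B)<n^{-20}$.

*Proof of (5.2).* The function $\Phi(g)=\overline{\pi(g_1)\pi(g_2)}\,\pi(g_3)\pi(g_4)$ is $4\tau^3$-Lipschitz. It differs from $\overline{g_1g_2}\,g_3g_4$ by at most $\tau^{-4}\|g\|^8$. For any $\mathcal B$ and $U$ as in Lemma 7, it follows that

$$\big|\mathbb E\big(\Phi(g)-\Sigma_{13}\Sigma_{24}-\Sigma_{14}\Sigma_{23}\big)\big|\le C\big(\tau^3\eta^{1/4}+\tau^{-4}\big)=2C\tau^{-4}.$$

Let $\mathcal B$ be the event that the real part of the difference in (5.2) exceeds $3C\tau^{-4}$ for some $U\in\mathcal U$, and select such a $U$. The last inequality forces $\mathbb P(\mathcal B)<n^{-20}$. The same argument applies to the opposite sign and to the imaginary part.

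Altogether, the probability that (5.1) or (5.2) fails is at most $(m+4)n^{-20}+n^{-12}\le n^{-11}$. This proves Lemma 5. $\square$
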